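# Dynamic Multi-Player Bandits – the Exact Price of Leaving

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dynamic multi-player bandit problem, players enter and leave without notice, and players who pull the same arm receive nothing. Rosenski, Shamir and Szlak showed that regret $\tilde O(\sqrt{xT})$ is achievable over $T$ rounds with $x$ entries and departures. We study how far this can be improved, down to the leading constant. For every fixed set of arms and at most $N$ players at a time, every algorithm has worst-case regret at least $(\kappa-o(1))\sqrt{xT}$, where $\kappa$ is an explicit function of the means. We give an algorithm (Rotating Chairs) which attains this constant on every instance when departures are spread out. It attains the constant on all schedules, including mass departures, when $N=2$ or when $\kappa$ exceeds a polylogarithm of $N$. On the hardest instances, $\kappa$ is about $\sqrt{N/2}$. The algorithm has no epochs, and is given neither the number of players nor the gaps between the means.

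## 1 Introduction

In a stochastic multi-armed bandit problem, a player repeatedly pulls one of $K$ arms, whose means $\mu_1\ge\dots\ge\mu_K$ she does not know. In the multi-player version, several players share the arms, as radios share channels. Players who choose the same arm collide and earn nothing. When the set of players is fixed, the optimal regret is logarithmic, and its leading constant is known [1, 11].

Rosenski, Shamir and Szlak [10] also studied a *dynamic* setting, in which players come and go. Their Dynamic Musical Chairs (DMC) algorithm works in epochs. In each epoch the players learn the arms, count themselves, and then stay on fixed seats. Its regret is $\tilde O(\sqrt{xT})$, where $x$ bounds the number of entries and departures.

In this work we identify the leading constant for the dynamic setting. If at most $N$ players are present at a time, it is

$$
\kappa=\max_{2\le n\le N}\sqrt{c_na_n},\qquad c_n=\mu_{n-1}+\mu_n,\qquad a_n=\frac1n\sum_{k=1}^{n-1}\Big\lceil \frac{k^2}{2}\Big\rceil(\mu_k-\mu_{k+1}). \tag{1}
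$$

A single departure can be noticed only when a collision of exactly two players fails to happen. Such a *check* costs at least $c_n$. The factor $a_n$ measures how much is lost before the departure is noticed, under the best use of the checks. That use is to seat the most recently checked players on the best arms.

Our results are as follows:

- We prove that every algorithm has worst-case regret at least $(\kappa-o(1))\sqrt{xT}$. This holds even if the means are known and departures are far apart.
- We propose the Rotating Chairs (RC) algorithm, whose regret is at most $(\kappa+o(1))\sqrt{xT}$ on every instance when departures are far apart.
- We show that RC has the same guarantee on *every* schedule if $N=2$ or $\kappa\ge C\ln^2N$, for an absolute constant $C$. In the remaining cases it is optimal within a factor $O(\ln^2N)$.
- We show that algorithms which keep players on fixed seats between collisions cannot attain $\kappa$ in general.

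For example, the optimal regret for two players is asymptotic to $\sqrt{(\mu_1^2-\mu_2^2)xT/2}$ whenever $\mu_1>\mu_2$.

Section 2 defines the problem. Section 3 presents the lower bound, the algorithm and its analysis. Section 4 compares them with DMC, and Section 5 lists open questions. The proofs are in Appendix A.

### Related Work

Boursier and Perchet [4] survey multi-player bandits. For the dynamic setting, Hanawal and Darak [9] obtain $\tilde O(\sqrt{xT})$ regret with better constants than DMC. They also give an epoch-free algorithm for players who can sense an arm without pulling it. Boursier and Perchet [3] obtain logarithmic regret when players enter but never leave. Fan et al. [8] need neither a shared clock nor a known gap. Their leading term is $O(N^{3/2}M\sqrt{T\log T})$, where $M$ is the total number of players. We are not aware of a published lower bound matching the $\sqrt{xT}$ guarantees, or of a result identifying the leading constant.

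Our lower bound starts from the observation that a departure is invisible until someone probes for it. Chen, Gao and Zhang [5] use this observation for lower bounds in dynamic stable matching. Balancing inspection cost against detection delay is classical [2], and Cohen et al. [6] study probe schedules for elements with fixed priorities. In our problem the priorities are themselves chosen by the algorithm, since any player can be put on any arm. Moreover, the inspectors can leave.

RC borrows the Musical Chairs rule from [10], the transmission of bits through collisions from [3], and the use of a leader from [11]. Unlike DMC, it therefore passes messages, although it uses only the collision feedback that the model provides.

## 2 Setting

There are $K$ arms. Arm $k$ yields independent rewards in $[0,1]$ with mean $\mu_k$. For the analysis we sort the arms so that $\mu_1\ge\dots\ge\mu_K$, with ties allowed, and write $\Delta_k=\mu_k-\mu_{k+1}$. In each round, every player present pulls an arm. If she is alone on it, she observes its reward. Otherwise she learns only that she collided.

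A *schedule* assigns each player an interval of rounds in which she is present. It is fixed in advance and unknown to the players, who get no notice of their own departure. An *event* is an entry after round 1 or a departure. The time of a departure is the first round in which the player is absent. We consider schedules with at most $x$ events in which the number $N_t$ of players present is at most $N$, where $2\le N<K$. The regret is

$$
R=\sum_{t=1}^T\Big(\sum_{k\le N_t}\mu_k-\sum_{k\text{ pulled by exactly one player in round }t}\mu_k\Big).
$$

The players of RC are anonymous. They know $K$, $T$ and $x$, and share a numbering of the arms. As in [10], they know the round number modulo a parameter of the algorithm. Unlike [10], we allow events in every round.

Throughout, the arms and $N$ are fixed, while

$$
T\to\infty,\qquad x\to\infty,\qquad x\le T/\ln^{15}T .
$$

Asymptotic notation may depend on the instance, but is uniform over schedules. The constants $C,C_0,C_1$ are absolute. We write $\lambda=\sqrt{T/x}$, so that $\sqrt{xT}=x\lambda=T/\lambda$.

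**Definition 1.** A schedule is *spread* if any two departures are at least $(T/x)^{2/3}$ rounds apart.

This distance is a vanishing fraction of the average distance $T/x$ between events.

We also write $\kappa_n=\max_{2\le m\le n}\sqrt{c_ma_m}$ and $\bar a_n=\max_{2\le m\le n}a_m$. When $n$ is clear, we put $g_k=\mu_k-\mu_n$ for $k\le n$ and $g_k=0$ for $k>n$. Summation by parts gives

$$
a_n=\frac1n\sum_{k=1}^n\big(2\lceil k/2\rceil-1\big)g_k. \tag{2}
$$

## 3 Lower Bound, Algorithm and Analysis

### 3.1 The Lower Bound

**Theorem 1.** *For every instance and every algorithm, there is a spread schedule on which*
$$
\mathbb E R\ge(\kappa-o(1))\sqrt{xT}.
$$
*This holds even if the players know the means and have distinct names, shared randomness and a global clock.*

The proof rests on a deterministic inequality. It says that a run which is cheap when nobody leaves must be expensive, on average, when somebody does.

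**Lemma 1.** *Suppose $c_na_n>0$. Let $\gamma$ be the smallest positive regret that $n$ players can incur in one round. Consider a window of $W$ rounds that starts with $n$ players, and fix the past, all coins and all rewards. Let $R_0$ be the regret in the window if no further event occurs. Let $R_{i,s}$ be the regret in the window if player $i$ departs at its round $s$. Then*
$$
\frac1n\sum_{i=1}^n\sum_{s=1}^W R_{i,s}\ \ge\ \frac{a_n\,(W-R_0/\gamma)_+^2}{2\,(R_0/c_n+n)} .
$$

Theorem 1 follows by letting a random player leave at a random time in a small random fraction of the windows.

### 3.2 The Rotating Chairs (RC) Algorithm

Most of the time, the players follow a common *plan*. Occasionally they run a reset procedure, which produces a new one. We fix two distinct arms in advance, called the *parking arm* and the *signal arm*.

**Plans.** A plan specifies the number of players $n$, a ranking of the arms, a distinct *place* for each player, and a check round every $\tau$ rounds. If $n=1$, the player just pulls the top-ranked arm. Otherwise the places form a queue.

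- In an ordinary round, the player in position $p$ of the queue pulls the arm ranked $p$.
- In a check round, two places are *called*. Their players pull the arm ranked $n$, or the arm ranked $n-1$ if the former is the parking arm. The others pull the top $n-2$ arms in queue order.
- After a check, the called places move to the front of the queue.

If $n=2$, every check calls both places. For $n\ge3$, fixed pairs will not do, since two partners could leave together unnoticed. Put
$$
m_1=\lfloor (n-1)/2\rfloor,\qquad m_2=n-m_1,
$$
and name the places $u_0,\dots,u_{m_1-1}$ and $w_0,\dots,w_{m_2-1}$. Check number $j\in\mathbb Z$ calls $u_{j\bmod m_1}$ and $w_{j\bmod m_2}$. The checks with a common value of $\lfloor j/(m_1m_2)\rfloor$ form a *block*. If $n$ is even, $w_0$ and $w_1$ exchange roles in every odd block.

The queue orders the places by their most recent call, with the $w$-place first within a pair. A plan begins with check 0, and the checks with negative numbers define its initial queue.

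**Resets.** A player is *restless* if she has no plan, or if she was called to a check of her current plan and saw no collision. By default a player follows her plan, even when restless. She parks if she has none. To *try* means to pull the signal arm with probability $1/K$ and to park otherwise. Let
$$
Z=\lceil\ln^2T\rceil,\qquad \xi=(\ln T)^{-1/4},\qquad p_0=\frac1{\lambda\ln T},\qquad p_1=\frac1{\ln^4T}.
$$

The shared clock divides time into frames of $F=O(\ln^2T)$ rounds. A frame has room for the steps below and one final round. A player who enters in mid-frame parks until the frame ends.

> **One frame of RC**
>
> 1. *Ring.* Each player tosses independent coins with biases $p_0$ and $p_1$. She *rings* if the first shows heads, or if she is restless and the second shows heads.
> 2. *Knock* ($Z$ rounds). Ringers pull uniformly random arms. Any other player who collides becomes a *listener*.
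> 3. *Confirm* (two halves of $Z$ rounds). Ringers park in the first half and pull the signal arm in the second. Listeners try in every round. A listener *joins* if she is alone on the signal arm at least once in the first half and never in the second.
> 4. *Set up.* Ringers and those who joined discard their plans and do the following, parking when idle.
>    - For $r=1,\dots,K$ there is a stage of $Z$ rounds in which players without a number try. A player who is alone on the signal arm takes number $r$, and stays on that arm until the stage ends. Number 1 is the leader. The numbers determine the places.
>    - The leader pulls the signal arm for $K-1$ rounds, and numbers $2,\dots,K$ join her in turn. She thus learns $n$.
>    - She samples each arm $Z$ times. The others use the signal arm while she samples the parking arm.
>    - She ranks the arms by empirical mean. If $n\ge2$, she evaluates $c_n$ and $\kappa_n$ at the sorted empirical means, and adds $2\xi$ to each to get $\hat c$ and $\hat\kappa$. She lets $\tau$ be the least multiple of $F$ that is at least $2\hat c\lambda/\hat\kappa$, and draws $\theta$ uniformly from $\{1,\dots,\tau/F\}$.
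>    - She sends $n,\tau,\theta$ and the ranking to each player in turn, in a fixed format of $O(\ln T)$ bits. The receiver pulls the signal arm. The leader joins her for a 1 and parks for a 0.

The new plan starts with the next frame. Its checks fall in the last rounds of its frames $\theta,\ \theta+\tau/F,\dots$. A player who ends step 4 with missing or malformed data has no plan.

Restless players ring only with small probability, so the schedule is unlikely to place an event inside a reset. The rare spontaneous rings repair the damage when it does.

### 3.3 Analysis of the RC Algorithm

**Theorem 2.** *There is an absolute constant $C$ such that RC satisfies the following on every instance.*

*(a) On every spread schedule, and on every schedule if $N=2$,*
$$
\mathbb E R\le(\kappa+o(1))\sqrt{xT}.
$$
*(b) On every schedule,*
$$
\mathbb E R\le\Big(\max\{\kappa,\ C\min(1,\kappa)\ln^2N\}+o(1)\Big)\sqrt{xT}.
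$$

Together with Theorem 1, this shows that the optimal worst-case regret over all schedules is $(\kappa+o(1))\sqrt{xT}$ whenever $N=2$ or $\kappa\ge C\ln^2N$.

We can also identify the hardest instance. Since $c_ng_1\le\mu_1^2-\mu_n^2\le1$, definition (1) gives $c_na_n\le\lceil(n-1)^2/2\rceil/n$, and this bound increases with $n$. Equality holds at $n=N$ when $N-1$ arms have mean 1 and the rest have mean 0. Hence, for $N=2$ and for all sufficiently large $N$, the largest optimal constant over all instances, with arbitrary schedules, is exactly
$$
\sqrt{\lceil (N-1)^2/2\rceil\,/\,N}.
$$

The proof of Theorem 2 uses three lemmas. The first describes the sequence of checks.

**Lemma 2.** *Let $n\ge3$.*

1. *Any $m_1$ consecutive checks call disjoint pairs.*
2. *At a check, an uncalled place moves from position $p$ to position $\min(p+2,n)$.*
3. *The place in position $p$ is called within the next $(n-p)/2+3$ checks.*
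4. *Any $n^2$ consecutive checks form a connected graph on the places.*
5. *If $h\le m_1/4$ is a positive integer, every place has at least $2h$ distinct partners in any $4hm_2$ consecutive checks.*

The second lemma bounds the loss before a departure is noticed. Suppose the ranking is correct and the players in the set of positions $S$ are absent. An ordinary round then has regret
$$
\ell(S)=\sum_{p\in S}\mu_p-\sum_{k=n-|S|+1}^n\mu_k=\sum_{k\le n-|S|}\mu_k-\sum_{p\le n,\ p\notin S}\mu_p .
$$
The two expressions show that
$$
0\le \ell(S)\le\sum_{p\in S}g_p,\qquad \ell(S)\le g_1\min(|S|,n-|S|). \tag{3}
$$
Call a check *mixed* if exactly one of the two called players is absent.

**Lemma 3.** *Let $n\ge2$ players follow a plan with a correct ranking, where the places and $\theta$ are uniform and independent. Fix departure times for some of them (at least one). Let $L$ be the sum of $\ell$ over all rounds up to and including the first mixed check, or over all rounds if there is none. Let $Q$ count the departures up to and including the round of the first check that calls an absent player. Then*
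$$
\mathbb E L\le \frac{a_n\tau}{2}+F+\tau\Big(\frac49\bar a_n+C_0\,g_1\ln^2n\Big)\,\mathbb E[Q-1].
$$
*For $n=2$, the last term can be omitted.*

The important feature is that $4/9<1/2$. A later departure is cheaper than the first, because an earlier absence is already on its way to being noticed. When $\kappa$ is large, this saving outweighs the risk that two absent players are called together.

The third lemma says that resets work.

**Lemma 4.** *Whatever the state at the start of a frame and the outcome of step 1, the following hold with probability $1-O(T^{-3})$.*

*(a) If nobody rings, no player's plan changes.*

*(b) If somebody rings and the frame contains no event, all $n$ players obtain a common plan with a correct ranking. If $n\ge2$, then*
$$
\frac{c_n}{\tau}\le\frac{\kappa_n+o(1)}{2\lambda},\qquad\text{and}\qquad \tau\le\Big(\frac{2c_n}{\kappa_n}+o(1)\Big)\lambda\quad\text{if }\kappa_n>0. \tag{4}
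$$
*Given this success, the past and $\tau$, the places and $\theta$ are uniform and independent.*

## 4 Comparison to the DMC Algorithm

DMC differs from RC in two main ways: it restarts periodically, and its players keep their seats. Each has a cost.

With the parameters of [10], DMC explores at random for $\Theta(\log T)$ rounds in each epoch of length $\Theta(\sqrt{T\log T/x})$. On any instance with $\kappa>0$, it therefore incurs regret of order $\sqrt{xT\log T}$ even if nobody enters or leaves. RC learns only at resets, and their total cost is $o(\sqrt{xT})$.

Theorem 4 of [10] considers entries and departures that alternate every $T^\beta$ rounds, for a fixed $0<\beta<1$, and bounds the regret of DMC by $\tilde O(T^{1-\beta/2})$. Such schedules are spread, so RC has regret at most $(\kappa+o(1))T^{1-\beta/2}$. The schedules in the proof of Theorem 1 also alternate. Thus neither the exponent nor the constant can be improved when the same number of alternating events occur at unknown times.

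One might hope to reach $\kappa$ by keeping fixed seats and probing more carefully. We now rule this out.

**Definition 2.** An algorithm *keeps seats* if, during any period without events, a player who pulls different arms in two zero-regret rounds has collided in between.

**Theorem 3.** *For algorithms that keep seats, Theorem 1 holds with $a_n$ replaced in (1) by*
$$
b_n=\frac1{2n}\Big(\sum_{k=1}^{n}\sqrt{\mu_k-\mu_n}\Big)^2 .
$$

For example, let $\mu_k=1-k/K$ and $N=K-1$, with $K$ large. For $n$ proportional to $K$, we have $a_n\sim n^2/(6K)$ and $b_n\sim2n^2/(9K)$. Both maxima occur at $n\sim2K/3$. Hence $\kappa\sim\frac29\sqrt K$, and RC attains $\kappa$ on all schedules. Any algorithm that keeps seats is worse by a factor of at least $2/\sqrt3$ in the limit.

## 5 Discussion

We have shown that the regret caused by departures is governed by the explicit constant (1). It is attained by checking players in pairs and seating them in order of their latest check.

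Our determination is incomplete in one case. If $N\ge3$, $\kappa<C\ln^2N$ and departures may come in bursts, our bounds differ by a factor of up to $O(\ln^2N)$. We have not optimized $C$, and the proof gives a large value. We do not know the exact constant in this case.

Our results are asymptotic on a fixed instance, and the lower-order terms depend on $K$ and on the gaps. It would also be interesting to find the constant when departures are chosen adaptively, and to decide whether $\kappa$ can be attained without knowing $x$ or without a shared clock.

## References

[1] V. Anantharam, P. Varaiya and J. Walrand. Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I. *IEEE Trans. Automatic Control*, 1987.

[2] R. Barlow, L. Hunter and F. Proschan. Optimum checking procedures. *J. SIAM*, 1963.

[3] E. Boursier and V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.

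[4] E. Boursier and V. Perchet. A survey on multi-player bandits. *JMLR*, 2024.

[5] J. Chen, M. Gao and Z. Zhang. Decentralized dynamic stable matching. arXiv:2610.41912.

[6] E. Cohen, A. Hassidim, H. Kaplan, Y. Mansour, D. Raz and Y. Tzur. Probe scheduling for efficient detection of silent failures. arXiv:1302.0792.

[7] T. Cover and J. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

[8] J. Fan, C. Zhao, S. Li and S. Wang. Decentralized asynchronous multi-player bandits. arXiv:2509.25824.

[9] M. Hanawal and S. Darak. Multi-player bandits: A trekking approach. arXiv:1809.06040.

[10] J. Rosenski, O. Shamir and L. Szlak. Multi-player bandits – a musical chairs approach. *ICML*, 2016. arXiv:1512.02866.

[11] P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra and A. Russo. Optimal algorithms for multiplayer multi-armed bandits. *AISTATS*, 2020.

## A Proofs

Besides the inequalities of Hoeffding and Chebyshev, we use the following standard fact [7, Section 11.1].

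**Fact.** Let $n_1+n_2+n_3=n$. Color $n$ items independently, using color $j$ with probability $n_j/n$. The color counts are exactly $(n_1,n_2,n_3)$ with probability at least $(n+1)^{-2}$.

Indeed, this is the most likely of at most $(n+1)^2$ count vectors.

### A.1 Lower Bound Proofs

#### A.1.1 Proof of Lemma 1

Call the run in which nobody leaves the *base run*. In this proof, a *check* is a round of the window together with an arm that exactly two players pull in the base run. Let $J$ be the number of checks. A round with $j$ checks has at most $n-2j$ paying arms, so its regret is at least $\mu_{n-2j+1}+\dots+\mu_n\ge jc_n$. Hence $J\le R_0/c_n$.

Let $t_1<\dots<t_V$ be the zero-regret rounds of the base run, so that $V\ge(W-R_0/\gamma)_+$. In each of them, every arm $k$ with $g_k>0$ is pulled by exactly one player, its *holder*.

List the checks chronologically. Let $z_m$ be the number of zero-regret rounds up to and including the round of check $m$. Put $z_m=0$ for $m\le0$ and $z_m=V$ for $m>J$. The checks before round $t_v$ are exactly those with $z_m<v$. Define the *age* of a player at $v$ to be $v-z_m$, where $m$ is her latest check before $t_v$, or $m=0$ if she has none.

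**From regret to ages.** Remove player $i$ from round $s$ onward. In a round where she would be alone, or with at least two others, her absence changes nobody's observation. So the others act as in the base run, up to and including her first check at or after $s$.

Suppose $i$ holds arm $k$ at $t_v$ and has age $\alpha$. For each of the $\alpha$ departure times $s\in\{t_{v-\alpha+1},\dots,t_v\}$, the others act at $t_v$ as in the base run. The mean reward in that round falls by $\mu_k$ and the benchmark falls by $\mu_n$, so the regret is $g_k$. Regret is nonnegative in every round. Since $g_k=\sum_{r=k}^{n-1}\Delta_r$, we get
$$
\sum_{i,s}R_{i,s}\ge\sum_{k<n:\ \Delta_k>0}\Delta_k\sum_{v=1}^V\big(\text{total age at }v\text{ of the holders of arms }1,\dots,k\big). \tag{5}
$$

**Bounding the ages.** Let $m(v)=\max\{m:z_m<v\}$, and define
$$
\alpha_r(v)=v-z_{m(v)-r+1},\qquad G_j(v)=\sum_{r=1}^j\alpha_r(v).
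$$
At most $2(r-1)$ players take part in the latest $r-1$ checks, and every other player has age at least $\alpha_r(v)$. So the $q$-th smallest age is at least $\alpha_{\lceil q/2\rceil}(v)$. Any $k$ players therefore have total age at least $G_{\lfloor k/2\rfloor}(v)+G_{\lceil k/2\rceil}(v)$.

Fix $1\le j\le n$. The term $v-z_m$ occurs in $G_j(v)$ exactly when $z_m<v\le z_{m+j}$. Also, $\sum_{m=1-j}^J(z_{m+j}-z_m)=jV$. By Cauchy–Schwarz,
$$
\sum_{v=1}^VG_j(v)\ge\frac12\sum_{m=1-j}^{J}(z_{m+j}-z_m)^2\ge\frac{j^2V^2}{2(J+n)} .
$$
Finally, $\lfloor k/2\rfloor^2+\lceil k/2\rceil^2=\lceil k^2/2\rceil$. So the right side of (5) is at least $na_nV^2/(2(J+n))$, and the bounds on $J$ and $V$ finish the proof. ∎

#### A.1.2 Proof of Theorem 1

Assume $\kappa>0$, choose $n$ with $c_na_n=\kappa^2$, and fix $\varepsilon\in(0,1)$. Let
$$
W=\lceil\lambda^{3/2}\rceil,\qquad W'=\lceil\lambda^{4/3}\rceil,\qquad q=\frac{(1-\varepsilon)W}{2\lambda^2}=o(1).
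$$
Divide time into slots of $W+W'$ rounds, and start with $n$ players. In each complete slot, independently with probability $q$, a uniformly random player departs at a uniformly random one of the first $W$ rounds. A new player replaces her at the start of the next slot. After $\lfloor x/2\rfloor$ departures, no more occur. Every resulting schedule is spread and has at most $x$ events.

Consider a slot before which this budget is not exhausted. Condition on the past, and on the players' coins and the rewards. By Lemma 1, the expected regret in the slot is at least
$$
(1-q)R_0+\frac qW\cdot\frac{\kappa^2\,(W-R_0/\gamma)_+^2}{2(R_0+nc_n)}. \tag{6}
$$
Put $\Gamma=\kappa\sqrt{2qW}=\kappa\sqrt{1-\varepsilon}\,W/\lambda$. Then $\Gamma\to\infty$ and $\Gamma=o(W)$. If $R_0\ge2\Gamma$, then (6) is at least $\Gamma$. Otherwise $R_0=o(W)$, and (6) is at least
$$
(1-o(1))\Big(R_0+\frac{\Gamma^2}{4(R_0+nc_n)}\Big)\ge(1-o(1))(\Gamma-nc_n)=(1-o(1))\Gamma .
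$$

Without the budget, the number of departures is binomial with mean at most $(1-\varepsilon)x/2$. By Chebyshev's inequality, the budget is exhausted with probability $o(1)$. There are $(1-o(1))T/W$ complete slots, so the expected regret is at least $(1-o(1))\kappa\sqrt{1-\varepsilon}\,T/\lambda$.

The random schedule is independent of the coins and rewards, so some fixed schedule attains this bound. Letting $\varepsilon\to0$ proves the theorem. ∎

#### A.1.3 Proof of Theorem 3

It suffices to prove Lemma 1 with $b_n$ in place of $a_n$. Let $2J$ now be the number of pairs (player, round) with a collision in the base run. A round with $j\ge2$ colliding players has regret at least $\mu_{n-j+1}+\dots+\mu_n\ge jc_n/2$. So again $J\le R_0/c_n$.

Cut each player's timeline at her collisions. This gives at most $2J+n$ pieces. Within a piece, the player pulls one arm in all zero-regret rounds. For each arm $k$ with $g_k>0$, the $V$ zero-regret rounds are partitioned among the pieces that hold it. Let there be $n_k$ such pieces.

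By the argument leading to (5), a piece holding arm $k$ in $d$ zero-regret rounds contributes at least $g_kd^2/2$ to $\sum_{i,s}R_{i,s}$. Two applications of Cauchy–Schwarz give
$$
\sum_{i,s}R_{i,s}\ge\sum_{k:\,g_k>0}\frac{g_kV^2}{2n_k}\ge\frac{V^2\big(\sum_k\sqrt{g_k}\big)^2}{2(2J+n)}\ge\frac{nb_nV^2}{2(J+n)} .
$$
If $V=0$, the final bound is trivial. ∎

### A.2 RC Algorithm Proofs

#### A.2.1 Proof of Lemma 2

Successive calls of a $u$-place are $m_1$ checks apart. Successive calls of a $w$-place are $m_2$ apart, or possibly $m_2\pm1$ apart if $n$ is even. Since $m_2=m_1+1$ for odd $n$ and $m_2=m_1+2$ for even $n$, this distance lies between $m_1+1$ and $m_2+1$. Part 1 follows.

The latest $m_1$ checks fill positions $1,\dots,2m_1$. The next check calls the $u$-place in position $2m_1\ge n-2$ and a $w$-place behind it. So it calls two of the last three positions, which gives part 2.

Suppose the place in position $p$ was last called in the $r$-th most recent check. Then $p\le2r$. It is called again within $m_2+2-r\le(n-p)/2+3$ checks, which gives part 3.

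For part 4, note that $\gcd(m_1,m_2)\le2$. If the gcd is 1, a block pairs every $u$-place with every $w$-place. If it is 2, an even block connects all places whose indices have the same parity, and an odd block pairs $w_0$ with $u_1$. Any $n^2\ge3m_1m_2$ consecutive checks contain two consecutive blocks.

For part 5, the $4hm_2\le m_1m_2$ checks meet at most two blocks. So $2hm_2$ consecutive ones lie in one block, and each place is called at least $2h$ times among them. Within a block, the successive partners of a place run through a cycle of distinct places, of length at least $m_1/\gcd(m_1,m_2)\ge2h$. ∎

#### A.2.2 Proof of Lemma 3

Number the players by their departure times $s_1\le\dots\le s_n$, where $s_i=\infty$ for those who stay. Positions are always taken at the start of a round.

Let $D'$ be the round of the first check that calls an absent player. Let $E_i=\{s_i\le D'\}$, so that $\mathbb E[Q-1]=\sum_{i\ge2}\Pr(E_i)$. Given $\theta$, the event $E_i$ depends only on the places of players $1,\dots,i-1$. On $E_i$, let $X_i$ be the sum of $g_p$ over rounds $s_i,\dots,D'$, where $p$ is the current position of player $i$.

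Say that a *miss* occurs if both players called at $D'$ are absent. Without a miss, the check at $D'$ is the first mixed one. By (3),
$$
L\le\sum_i\mathbf 1_{E_i}X_i+L\,\mathbf 1_{\rm miss}. \tag{7}
$$

**Step 1: the first departure.** The position $P$ of player 1 at $s_1$ is uniform and independent of $\theta$. The number of rounds from $s_1$ through the next check has mean at most $(\tau+F)/2$. By Lemma 2(2) and (2),
$$
\mathbb EX_1\le\mathbb E\Big[\frac{\tau+F}2g_P+\tau\sum_{r\ge1}g_{P+2r}\Big]=\frac1n\sum_kg_k\Big(\frac{\tau+F}{2}+\tau(\lceil k/2\rceil-1)\Big)\le\frac{a_n\tau}2+F .
$$
For $n=2$ the same computation applies. In that case $L\le X_1$, because $\ell=0$ once both players have left. From now on, let $n\ge3$ and condition on $\theta$.

**Step 2: later departures.** Fix $i\ge2$ and condition on $E_i$. Let $P_j$ be the position of player $j$ at $s_i$. For $j<i$, the places not called during $[s_j,s_i)$ occupy the last $q_j$ positions, where $q_1\le\dots\le q_{i-1}\le n$. The event $E_i$ says that each such $P_j$ is among the last $q_j$ positions.

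These constraints are nested, so the conditional law can be sampled in order. Each $P_j$ is uniform on its $q_j-j+1$ unused permitted positions. Then $P_i$ is uniform on the remaining $n-i+1$ positions.

Let $Y=n-\max_{j<i}P_j$. For integers $y\ge0$,
$$
\Pr(Y\ge y)=\prod_{j<i}\Big(1-\frac y{q_j-j+1}\Big)_+\le\prod_{j<i}\Big(1-\frac y{n-j+1}\Big)_+ .
$$
The right side is the corresponding probability for a uniformly random set of $i-1$ positions. Hence $\mathbb EY\le n/i$ and $\Pr(Y\ge y)\le(1-y/n)_+$.

By Lemma 2(2) and 2(3),
$$
X_i\le\tau\sum_{r=0}^{\lfloor Y/2\rfloor+2}g_{P_i+2r}.
$$
Bounding each term by $g_1$ gives
$$
\mathbb EX_i\le\tau g_1\Big(\frac n{2i}+3\Big). \tag{8}
$$

For a second bound, use $\sum_{p=1}^ng_{p+2r}=\sum_{k<n}\Delta_k(k-2r)_+$. This gives
$$
\mathbb EX_i\le\frac\tau{n-i+1}\sum_{k<n}\Delta_k\sum_{0\le r<k/2}(k-2r)\Big(1-\frac{2r}n+\frac4n\Big).
$$
The terms with $4/n$ contribute at most $2k$ to the inner sum. The rest is at most
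$$
k+\int_0^{k/2}(k-2z)\Big(1-\frac{2z}{n}\Big)\,dz=k+\frac{k^2}4\Big(\frac23+\frac{n-k}{3n}\Big).
$$
Since $\sum_{k<m}\Delta_kk^2/2\le ma_m$,
$$
\frac1n\sum_{k<n}\Delta_k\frac{k^2}4\Big(\frac23+\frac{n-k}{3n}\Big)\le\frac{a_n}3+\frac1{6n^2}\sum_{m=2}^nma_m\le\Big(\frac13+\frac{n+1}{12n}\Big)\bar a_n\le\frac49\bar a_n .
$$
Writing $A=\frac49\bar a_n$, we obtain
$$
\mathbb EX_i\le\frac{\tau n}{n-i+1}(A+3g_1). \tag{9}
$$

If $g_1n/(2i)\le A+g_1$, then (8) is at most $\tau(A+4g_1)$. Otherwise $i<n/2$ and $2iA/n<g_1$. In that case $n/(n-i+1)\le1+2i/n\le2$, and (9) is at most $\tau(A+7g_1)$. So in all cases,
$$
\mathbb E[X_i\mid E_i]\le\tau\Big(\frac49\bar a_n+7g_1\Big). \tag{10}
$$

**Step 3: misses are rare.** Suppose a miss involves players $j<i$. Then $E_i$ holds. Moreover, player $i$ occupies the remaining place in the first check at or after $s_i$ that calls one of players $1,\dots,i-1$. Given their places, this has probability at most $1/(n-i+1)$.

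The indices $i\le n/2+1$ therefore contribute at most $\frac2n\mathbb E[Q-1]$ to the probability of a miss. A larger index forces $Q-1>n/2$. By Markov's inequality,
$$
\Pr({\rm miss})\le\frac4n\,\mathbb E[Q-1]. \tag{11}
$$

**Step 4: a tail bound.** We claim that
$$
L\le n^4g_1\tau\ \text{ always},\qquad \Pr\big(L>C_1g_1\tau n\ln^2n\big)\le n^{-6}. \tag{12}
$$
While the set of absent players is fixed, nonempty and proper, Lemma 2(4) gives a mixed check within $n^2\tau$ rounds. Fewer than $n$ such sets occur, and $\ell\le ng_1$. This proves the first claim. By enlarging $C_1$, it also proves the second for bounded $n$. So assume $80\ln n\le m_1/4$.

The number $d$ of absent players is a nondecreasing, deterministic function of time. For each $h=1,2,4,\dots\le n/2$, define two intervals of rounds, called *stages*.

- In the *low stage*, $h\le d<2h$ and $d\le n/2$. Let $\mathcal A$ be the first $h$ players and $\mathcal B$ the last $\lceil n/2\rceil$.
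- In the *high stage*, $h\le n-d<2h$ and $d>n/2$. Let $\mathcal A$ be the last $h$ players and $\mathcal B$ the first $\lceil n/2\rceil$.

The stages cover all rounds with $0<d<n$. Within a stage, $\ell\le2hg_1$ by (3), and every check between $\mathcal A$ and $\mathcal B$ is mixed.

First let $h<80\ln n$. In a low stage, a check of player 1 is mixed unless her partner is among the first $2h-1$ players. In a high stage, the same holds for player $n$ and the last $2h-1$ players. By Lemma 2(5), any $4hm_2$ consecutive checks in the stage include a mixed one. So the stage adds at most $8h^2ng_1\tau$ to $L$. The sum over these values of $h$ is at most an absolute constant times $g_1\tau n\ln^2n$.

Now let $h\ge80\ln n$, and put $r=\lceil10(n/h)\ln n\rceil\le m_1$. If the stage contains $r$ checks, its first $r$ checks are disjoint. Suppose the places were colored independently as $\mathcal A$, $\mathcal B$ or neither, in the correct proportions. Each of these checks would then join $\mathcal A$ to $\mathcal B$ independently, with probability at least $h/n$.

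The true coloring is the independent one conditioned on its counts. By the Fact, the probability that none of the $r$ checks is mixed is at most
$$
(n+1)^2e^{-rh/n}\le n^{-7}.
$$
Outside this event, the stage adds at most $2hg_1r\tau\le21g_1\tau n\ln n$ to $L$. The same bound holds if the stage has fewer than $r$ checks. There are at most $\min(n,2\log_2n)$ nonempty stages, which proves (12).

**Step 5: conclusion.** A miss implies $E_2$. Given $\theta$, this event depends only on the place of player 1, so its probability is zero or at least $1/n$. By (11) and (12),
$$
\mathbb E[L\mathbf 1_{\rm miss}]\le4C_1g_1\tau\ln^2n\cdot\mathbb E[Q-1]+n^4g_1\tau\cdot n^{-5}\Pr(E_2).
$$
We have $\Pr(E_2)\le\mathbb E[Q-1]$. Average this bound and (10) over $\theta$, and substitute them and Step 1 into (7). ∎

#### A.2.3 Proof of Lemma 4

If every player is trying or avoiding the signal arm, a given trying player is alone on it with probability at least $\frac1K(1-\frac1K)^{K-1}\ge\frac1{eK}$. Note also that every plan, whether or not others share it, prescribes a single arm for all but the last round of a frame.

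(a) A non-listener who pulls the signal arm during step 3 does so from the start of the step until it ends or she leaves. Entrants park. Hence, if a listener is alone on the signal arm in the first half, no such non-listener remains in the second half. The listener then joins with probability at most $e^{-Z/(eK)}$.

(b) Each non-ringer collides in step 2, except with probability $e^{-Z/K}$. So we may assume that all non-ringers are listeners. Each is alone on the signal arm at some time in the first half of step 3, except with probability $e^{-Z/(eK)}$. None can be alone on it in the second half. So everyone takes part in step 4.

Each of the first $n$ numbering stages numbers exactly one player, except with probability $e^{-Z/(eK)}$. The count and the messages are then exact. By Hoeffding's inequality, all empirical means are within $\xi$ of the true means, except with probability $2Ke^{-2Z\xi^2}$. All these failure probabilities are $O(T^{-3})$.

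For large $T$, $2\xi$ is below the smallest positive gap, so the ranking is correct. Also, $c_n\le\hat c=c_n+o(1)$ and $\hat\kappa=\kappa_n+o(1)$. Since $F=o(\lambda)$, (4) follows.

The numbering procedure and its success event are symmetric in the players, so the places are uniform. The samples do not depend on who leads, and $\theta$ is drawn afresh. ∎

#### A.2.4 Proof of Theorem 2

In each frame, we condition the randomness of steps 2–4 on the success event of Lemma 4. The resulting process can be coupled to agree with the real one with probability $1-O(T^{-2})$. This changes the expected regret by $o(1)$, and it leaves the coins of step 1 independent.

Call a frame *quiet* if it has no event, no ring, and no restless player at its start. A frame with a ring is *clean* if it has no event, and *spoiled* otherwise. A *phase* consists of the frames after a clean ring frame and before the next ring frame.

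**Frames that are not quiet.** At most $x$ frames contain an event. In expectation, at most $Np_0\lceil T/F\rceil$ frames have a $p_0$-coin showing heads.

An event-free frame that starts with a restless player has a ring with probability at least $p_1$. After a clean ring frame, nobody is restless until another event occurs. So at most $x+1$ clean ring frames start with a restless player. The expected number of event-free frames that start with a restless player is therefore at most $(x+1)/p_1$.

Each frame costs at most $NF$. The expected regret of all non-quiet frames is thus
$$
O(x\ln^6T)+O(Tp_0)=o(x\lambda).
$$
The same count shows that the expected number of phases is $o(x\lambda)$.

**Quiet frames outside phases.** Before the first ring, every player is restless, so quiet frames are empty. Any other quiet frame outside a phase lies between a spoiled frame and the next ring.

The event times are fixed, and each frame has a ring with probability at most $2Np_1$. So there are at most $2Np_1x$ spoiled frames in expectation. After each one, every frame that starts with a player present has a ring with probability at least $p_0$. These quiet frames therefore cost, in expectation, at most
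$$
2Np_1x\cdot NF/p_0=O(x\lambda/\ln T).
$$

**Quiet frames within phases.** Call the players who received the plan of a phase its *members*. In the last round of each frame of the phase, members follow the plan and all others park. Checks do not use the parking arm. So a member becomes restless exactly when she is the remaining player in a mixed check.

In a quiet frame only members are present. They do not collide in step 2, so they follow the plan throughout. If $n=1$, there is no regret. Assume $n\ge2$.

A check with all members present costs $c_n$. A phase of length $t$ has at most $t/\tau+1$ checks. By (4), the total expected cost of these checks is at most
$$
(\kappa/2+o(1))\,x\lambda. \tag{13}
$$

It remains to account for departures. Fix a phase, and condition on its start and on $\tau$. Let $\sigma$ be the first round of the first frame after its reset in which a $p_0$-coin, or the $p_1$-coin of a non-member, shows heads. Put $\sigma=T+1$ if there is none. Then $\sigma$ is independent of the places and $\theta$, and we condition on it too.

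If no member departs before $\sigma$, there is nothing more to pay. Otherwise, apply Lemma 3 to the departures of members before $\sigma$. Let $D$ be the round of the first mixed check. The next ring frame cannot start before round $\min(\sigma,D+1)$, so all $Q$ counted departures lie in this phase. Hence there are at most $x$ such phases, and the sum of $Q$ over them is at most the total number $l$ of departures.

*Up to round $D$.* Ordinary rounds of quiet frames cost at most $L$ in total. By Lemma 2(4), at most $n^3$ checks occur while the absent set is nonempty and proper. These checks cost $O(1)$.

*After round $D$.* A quiet frame can occur only if the player who noticed the absence leaves before the phase ends. Let $H=F(\lceil\ln T/p_1\rceil+1)=O(\ln^7T)$. The probability that she stays for $H$ rounds without a head on her $p_1$-coin is at most $1/T$. Since $\theta$ is uniform, the probability that some member departs within $H$ rounds after a check is at most $n(H+F)/\tau$.

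In any case, nonempty quiet frames after $D$ occupy at most $n^3\tau$ rounds. Indeed, each nonempty proper absent set produces a mixed check within $n^2\tau$ rounds, and a restless player is then present until the set changes or the phase ends. The expected cost after $D$ is therefore $O(H)$. Over all phases, it is $O(xH)=o(x\lambda)$.

**The charge per departure.** If $\kappa_n=0$, then $\mu_1=\mu_n$ and $L=0$. Otherwise, (4) bounds the charge for the first departure in Lemma 3 by
$$
a_n\tau/2+F\le(\kappa+o(1))\lambda .
$$
The first absent player is called within $(n/2+3)\tau=O(\lambda)$ rounds. On a spread schedule, departures are at least $\lambda^{4/3}$ apart, so $Q=1$ for large $T$. For $n=2$, later departures carry no charge on any schedule.

Departures exceed entries by at most $N$, so $l\le(x+N)/2$. In the cases of part (a), departures therefore cost at most $(\kappa/2+o(1))x\lambda$. Adding (13) proves (a).

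For part (b), we first bound $g_1$. For $h=1,2,4,\dots<n$, let $m=\min(2h,n)$. Definition (1) gives $a_m\ge\frac h4\sum_{k=h}^{m-1}\Delta_k$. Summing over $h$ gives $g_1\le8\bar a_n$.

Since $c_m$ is nonincreasing in $m$, we have $c_n\bar a_n\le\kappa_n^2$. Hence $c_ng_1\le\min(1,8\kappa_n^2)$, and so $c_ng_1/\kappa_n\le8\min(1,\kappa)$. By (4), the charge in Lemma 3 for each later departure is at most
$$
\Big(\frac89\kappa+16C_0\min(1,\kappa)\ln^2N+o(1)\Big)\lambda\le(\kappa'+o(1))\lambda,
$$
where $\kappa'=\max\{\kappa,\ 144\,C_0\min(1,\kappa)\ln^2N\}$. All departures together thus cost at most $(\kappa'/2+o(1))x\lambda$. Adding (13) proves (b) with $C=144\,C_0$. ∎
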